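# Limits on secrecy over erasure networks with feedback and several wiretapped edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadopoulos, Czap and Fragouli gave linear programs (LPs) for secure message transmission over acyclic erasure networks with public feedback, where only the source has private randomness. We bound the guarantees that any improvement of these LPs can offer, for arbitrary erasure probabilities, when the eavesdropper wiretaps $k$ of the $m$ edges. For $k=2$, the best possible worst-case guarantee is a $\Theta(1/m)$ fraction of the capacity with known wiretap locations. For every fixed $k\ge2$, the worst-case loss lies between $\Omega(m^{\lfloor k/2\rfloor})$ and $O(m^{k-1})$, whereas over lossless networks it is at most $k+1$. When $k$ is part of the input, the capacity itself is NP-hard to approximate within a factor $2^{m^{1-\eta}}$, for any fixed $\eta>0$.

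## I. Introduction

Alice wants to send a message to Bob over a directed acyclic network of $m$ erasure channels. The legitimate nodes acknowledge their receptions publicly, and only Alice has private randomness. A passive eavesdropper, Eve, listens to $k$ unknown edges through erasure channels of her own.

For this setting, Papadopoulos, Czap and Fragouli [1] proposed LPs that select paths for key creation and for message sending. Their Algos 1 and 2 treat one wiretapped edge, and their Algo 4 treats several. The LPs are known to be suboptimal, and they come with no worst-case guarantee. We ask what guarantee a better formulation could have.

The natural benchmark is the *known-location capacity*: the rate available if Eve had to announce her $k$ edges. Over lossless networks this is the cut-set bound, and a flow LP achieves a $1/(k+1)$ fraction of it. We show that erasures change the picture.

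- **With two wiretapped edges, the worst-case loss is $\Theta(m)$.** We construct networks on which every code, linear or not, loses a factor $\Omega(m)$. Their erasure probabilities depend on $m$. We also give a scheme that loses only $O(m)$ on every network. With one wiretapped edge, the same scheme loses a constant factor.
- **The exponent grows linearly with $k$.** For fixed $k\ge2$, the worst-case loss is $\Omega(m^{\lfloor k/2\rfloor})$ and $O(m^{k-1})$.
- **If $k$ is part of the input, the true capacity is also out of reach.** Unless P = NP, no achievable rate computed in polynomial time is always within $2^{m^{1-\eta}}$ of it. This holds even if the legitimate channels are lossless and Eve's erasure probabilities lie in $\{0,\frac12,1\}$. On that class a factor $2^{O(m)}$ is attainable.

Section II reviews earlier work and Section III sets up the model. Section IV proves the first two results, Section V proves the third, and Section VI relates them to Algo 4. Three lemmas are proved in the Appendix.

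## II. Related Work

Over lossless unit-capacity networks, secure network coding meets the cut-set bound, so knowing Eve's location does not help [2]. Cui, Ho and Kliewer [3] showed that this fails for unequal capacities or restricted wiretap sets, even when relays have randomness. In their example the known-location capacity is $2$ and the capacity is at most $5/3$. They also proved that computing the capacity exactly is NP-hard. With randomness at the relays, the exact problem is as hard as multiple unicast [4].

For lossless networks with $k$ wiretapped edges, however, both the gap and the approximation ratio are at most $k+1$ (see Section VI). We know of no earlier gap that grows with the network size when Eve may choose any $k$ edges, with $k$ fixed. Nor do we know of an earlier exponential inapproximability result for this model.

For erasure networks with feedback, [5] gives schemes for identical channels and [6] finds the capacity of three small networks. Line networks are treated in [7]. We use the key-creation step of [7], and our Lemma 2 extends its accounting of secret randomness from lines to general graphs. Other borrowed ideas are credited where they appear.

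## III. System Model and Notation

We use the model of [1]. The network $G$ is a directed acyclic graph, possibly with parallel edges, with source $s$ and destination $d$. We write $I_u$ for the set of edges entering $u$. Packets are vectors of a fixed length over a finite field, and entropies are measured in packets.

In slot $i$, edge $g$ has input $X_{gi}$. Its head receives $Y_{gi}$, which is erased with probability $\delta_g<1$. If Eve wiretaps $g$, she receives $Z_{gi}$, which is erased with probability $\delta_{gE}$. All erasures are independent. The legitimate erasure states $S^i$ are public after slot $i$, and Eve's erasures are never reported.

Alice's inputs in slot $i$ depend on the uniform message $W$, her private randomness and $S^{i-1}$. The inputs of any other node depend only on its past receptions and $S^{i-1}$.

**Definition.** A rate is achievable against a family of edge sets if there are codes approaching that rate for which, as the length $n$ grows, Bob's error probability vanishes and $I(W;Z_A^nS^n)\to0$ for every $A$ in the family. Let $C(A)$ be the capacity against the single set $A$, and $C_k$ the capacity against all sets of at most $k$ edges. The known-location capacity and the worst-case loss are
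$$\bar C_k=\min_{|A|\le k}C(A),\qquad \Gamma_k(m)=\sup\frac{\bar C_k}{C_k},$$
where the supremum is over networks with at most $m$ edges and $\bar C_k>0$.

For each edge we set
$$c_g=1-\delta_g,\qquad \kappa_g=c_g\delta_{gE},\qquad a_g=\frac{\kappa_g}{1-\delta_g\delta_{gE}}.$$
Thus $a_g$ is the probability that Eve misses a packet that is repeated on $g$ until it is received (ARQ). An edge is *open* if $\delta_{gE}=0$ and *protected* if $\delta_{gE}=1$. We write $\lambda_H(u,v)$ for the maximum flow in a subgraph $H$ with capacities $c_g$, with $\lambda_H(u,u)=\infty$.

### A. Operations on keys

Our schemes are linear and use public random matrices. A node holds a *key of size $x$ against $A$* if it knows $xn$ packets that are uniform and independent of Eve's view so far, except with probability $2^{-\Omega(n)}$ over the matrices and erasures. Alice can draw keys of any size.

A *round* is $n$ slots. Consecutive operations on disjoint edges can be pipelined, and count as one round. Each operation may give up an arbitrarily small fraction of the key size, which we suppress. With this slack, the failure probabilities follow from the Chernoff bound and the rank of random matrices.

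*Forwarding.* ARQ moves a key of size $x$ along any flow of value $x$ on which Eve hears nothing.

*Hashing.* Suppose that $xn$ of a node's packets are uniform and independent of Eve's view. A random linear map then gives a key of size $x$, even if the node does not know which packets these are [8].

*Crossing* [7]. A key of size $x$ at the tail of $g$ gives a key of size $\min\{a_gx,\kappa_g\}$ at both ends of $g$, even if $g$ is wiretapped. Let $y=\min\{x,1-\delta_g\delta_{gE}\}$. The tail sends slightly fewer than $yn/(1-\delta_g\delta_{gE})$ random combinations of the key, each once. Fewer than $yn$ reach the head or Eve, so these are independent. About $a_gyn$ reach only the head, and we hash. If $x\le c_g$, sending the key by ARQ and hashing also gives size $a_gx$.

*Combining.* Suppose that $\lambda_G(s,d)\ge x$ and that each of $P$ procedures leaves Bob with $xn$ packets after at most $T$ rounds. Suppose also that, for each $A$ in a family, at least one of the outputs is a key against $A$. Then the rate
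$$\frac{x}{PT+1}\tag{1}$$
is achievable against the family. Run the procedures with independent randomness and add their outputs. The sum is a key against every $A$ in the family. Alice can compute it, because the relays are deterministic and the states are public. She uses it as a one-time pad in one more round. The matrices are then fixed by averaging.

### B. Entropy bounds

By Fano's inequality, codes of rate $R$ that are secure against $A$ satisfy
$$nR\le H(Y_{I_d}^n\mid Z_A^n,S^n)+o(n).\tag{2}$$
We bound the right side in two ways. The first is a form of Shearer's inequality.

**Lemma 1.** *Let $\delta_g=0$, and let $T$ consist of states, legitimate outputs, and Eve's outputs on edges other than $g$. Then $H(Y_g^n\mid Z_g^n,T)\le\delta_{gE}H(Y_g^n\mid T)$.*

*Proof.* Eve's erasure pattern on $g$ is independent of $(Y_g^n,T)$. For each pattern, her remaining uncertainty is at most the sum of $H(Y_{gi}\mid Y_g^{i-1},T)$ over the erased slots $i$. Average over the pattern. ∎

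The second bound also covers edges with legitimate erasures, to which the code can react. Fix a code and a set $A$, and let $E_i=(S^i,Z_A^i)$. For an edge set $B$, define
$$J(B)=\frac1n\sum_{i=1}^nH(Y_{Bi}\mid Y_B^{i-1},E_i).$$
Dropping conditions gives $H(Y_B^n\mid E_n)\le nJ(B)$ and $J(B)\le\sum_{g\in B}J(g)$. Also $J(g)\le c_g$ for all $g$, and $J(g)\le\kappa_g$ for $g\in A$.

**Lemma 2.** *(a) If $Y_{B'}^i$ is a function of $(Y_B^i,S^i)$ for every $i$, then $J(B')\le J(B)$.*

*(b) If $g\in A$ has tail $u\ne s$, then $J(g)\le a_gJ(I_u)$.*

The proof is in Appendix A.

## IV. The Cost of an Unknown Location

**Theorem 1.** *For $2\le k\le m/4$,*
$$\frac18\Big(\frac m{8k}\Big)^{\lfloor k/2\rfloor}\le\Gamma_k(m)\le\min\left\{\binom mk,\ 14(2k+2)^{k+1}\binom m{k-1}\right\}.$$
*The upper bound also holds for $k=1$. In particular, $\Gamma_1(m)=\Theta(1)$ and $\Gamma_2(m)=\Theta(m)$.*

*Broad approach.* The lower bound uses a sequence of $N$ stages. Each stage has a wide branch, on which Eve hears almost everything, and a narrow branch, which distills a short key from many random packets. If Eve wiretaps both branches of a known stage, the network brings all its randomness to that stage and distills it there. If the stage is unknown, every stage must distill a key. Randomness that is also sent on the wide branch is nearly useless for this, and the narrow branch can pass on very little. So the stages must divide one supply among themselves.

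### A. Network description

Let $j=\lfloor k/2\rfloor$ and $N\ge2$. Define $\alpha_r$ and $\beta_r$ for $r=j,j-1,\dots,1$ by
$$\alpha_j=N^{-j},\qquad \beta_r=\alpha_r/N,\qquad \alpha_r=N^{-j}\beta_{r+1}^{2j}\quad(r<j).$$
Let $\ell_0=1$, $\ell_r=\alpha_r\ell_{r-1}$ and $\gamma_r=\ell_{r-1}/N^r$. Then $\beta_r$ increases with $r$, and
$$\gamma_r\ge\ell_r,\qquad \gamma_r\beta_{r+1}^{2j}\ge\ell_r\ge\ell_j\quad(r<j),\tag{3}$$
where the first inequality also holds for $r=j$.

The network has $j$ blocks in series. Block $r$ has nodes $u_{r,1},\dots,u_{r,N+1}$ and $w_{r,1},\dots,w_{r,N}$, with $u_{r,N+1}=u_{r+1,1}$ and $u_{j+1,1}=d$. Its stage $t$, for $1\le t\le N$, has three edges:

| Edge | From | To | $\delta$ | $\delta_E$ |
|---|---|---|---|---|
| $e_{r,t}$ | $u_{r,t}$ | $u_{r,t+1}$ | $0$ | $\beta_r$ |
| $f_{r,t}$ | $u_{r,t}$ | $w_{r,t}$ | $0$ | $\alpha_r$ |
| $f'_{r,t}$ | $w_{r,t}$ | $u_{r,t+1}$ | $1-\gamma_r$ | $1$ |

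Each block also has a protected *feed* edge from $s$ to $u_{r,1}$. Its capacity is $1$ for $r=1$ and $\gamma_r$ for $r>1$. The later feeds and the widely separated $\alpha_r$ prevent Eve from gaining by concentrating on one block.

For $k=2$ there is a single block, with $\alpha_1=\gamma_1=1/N$ and $\beta_1=1/N^2$.

### B. Analysis

We first take $k=2j$.

*Known location.* We show that Bob can obtain a key of size $\ell_j$ in one round against any known set of at most $2j$ edges. Taps on protected edges can be ignored.

Suppose that some block $r$ has at most one tap. Then there is an untapped path of capacity at least $\gamma_r$ from $s$, over the feed, to the end of that block. Alice forwards a key of size $\gamma_r$ along it. If $r=j$, this suffices. Otherwise the key continues along the $e$-edges to $d$. It crosses at most $2j$ taps, and each multiplies its size by at least $\beta_{r+1}$. By (3), the final size is at least $\ell_j$.

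In the remaining case, every block has exactly two taps. Alice sends a key of size $\ell_0=1$ to $u_{1,1}$, and block $r$ turns a key of size $\ell_{r-1}$ into one of size $\ell_r$:

- If its taps are $e_{r,t}$ and $f_{r,t}$, the key follows the $e$-edges to $u_{r,t}$ and crosses $f_{r,t}$. The result has size $\ell_r\le\gamma_r$, so it can be forwarded over $f'_{r,t}$ and the remaining $e$-edges.
- Otherwise every stage has an untapped branch, and we forward a part of the key of size $\ell_r\le\gamma_r$.

The $e$-edges and the first feed form a path of capacity $1$, so (1) gives
$$\bar C_k\ge\ell_j/2.\tag{4}$$

*Unknown location.* Fix any code of length $n$. We choose two taps in each block, in order, and omit the superscript $n$. Let $T_r$ consist of $S$ and Eve's outputs on the taps chosen before block $r$. Put
$$x_r=\tfrac1nH(Y_{I_{u_{r,1}}}\mid T_r),\qquad\text{so that } x_1\le1.$$

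Consider block $r$, and drop the index $r$ from its nodes and edges. Let $V_t$ be everything that $u_t$ receives. Since $Y_{e_t}$ is a function of $(V_t,S)$, the randomness that stage $t$ keeps off its wide branch is
$$D_t:=H(V_t\mid Y_{e_t},T_r)=H(V_t\mid T_r)-H(Y_{e_t}\mid T_r).$$
For $t<N$, the capacity of $f'_t$ gives $H(V_{t+1}\mid T_r)\le H(Y_{e_t}\mid T_r)+\gamma_rn$. By induction, for every $t\le N$,
$$D_1+\dots+D_t+H(Y_{e_t}\mid T_r)\le M:=(x_r+N\gamma_r)n.$$
Hence some stage $t$ has $D_t\le M/N$. Eve wiretaps $e_t$ and $f_t$. As $Y_{f_t}$ is also a function of $(V_t,S)$, Lemma 1 gives
$$\begin{aligned}
H(Y_{e_t},Y_{f_t}\mid T_{r+1})&\le H(Y_{e_t}\mid Z_{e_t},T_r)+H(Y_{f_t}\mid Z_{f_t},Y_{e_t},T_r)\\
&\le\beta_rM+\alpha_rD_t\le2\alpha_rM/N.
\end{aligned}$$
Everything that $u_{r+1,1}$ receives is determined by $Y_{e_t}$, $Y_{f_t}$, $S$ and its feed, if it has one. Therefore
$$x_{r+1}\le2\alpha_r(x_r/N+\gamma_r)+\gamma_{r+1}.$$

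Write $x_r=y_r\ell_{r-1}/N^{r-1}$. Then $y_1\le1$ and $y_{r+1}\le2y_r+3$, so $y_{j+1}\le2^{j+2}$. By (2),
$$C_k\le2^{j+2}\ell_j/N^j.\tag{5}$$

*Odd $k$.* Add a lossless open edge from $s$ to $d$. If Eve leaves it untapped, rate $1$ is available. If she wiretaps it, she has $2j$ taps left, and the edge adds nothing to the right side of (2). So (4) and (5) still hold.

*Counting edges.* The network has at most $j(3N+1)+1\le2kN$ edges. Take $N=\lfloor m/(2k)\rfloor\ge\max\{2,m/(4k)\}$. Then (4) and (5) give $\bar C_k/C_k\ge\frac18(N/2)^j$, which proves the lower bound of Theorem 1.

### C. A scheme for arbitrary networks

We may assume that the network has at least $k$ edges and that $|A|=k$.

For the bound $\binom mk$, write $W$ as a sum of independent uniform shares, one for each $A$. Send each share in its own time interval, with a code for that $A$. Eve learns a negligible amount about the share designed for her location, and hence about $W$. Thus $C_k\ge\bar C_k/\binom mk$.

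To save a factor of order $m$, we enumerate only $k-1$ of the taps. We first need a description of what is possible against a known set.

A *$\theta$-chain* for $A$ is a sequence of edges $h_i=(u_i,v_i)\in A$, for $1\le i\le q$, with the following property. Put $v_0=s$, $u_{q+1}=d$, $x_q=\theta$ and $x_{i-1}=x_i/a_{h_i}$. Then
$$\lambda_{G-A}(v_i,u_{i+1})\ge x_i\quad(0\le i\le q),\qquad \kappa_{h_i}\ge x_i\quad(1\le i\le q).$$
We allow $q=0$. A chain describes how to bring a key of size $\theta$ to Bob by forwarding and crossing.

**Lemma 3.** *If $|A|\le k$ and $C(A)>(k+1)^{k+1}\theta>0$, then $A$ has a $\theta$-chain.*

The next lemma handles the one tap that is not enumerated. It uses end-to-end and link-by-link keys, as in Algo 2 of [1].

**Lemma 4.** *Fix a subgraph $H$, a node $w\neq s$ and $x>0$. Call an edge $g=(u,v)$ of $H$*

- *avoidable if $\lambda_{H-g}(s,w)\ge x/3$;*
- *crossable if $\kappa_g\ge x$, $a_g\lambda_H(s,u)\ge x$ and $\lambda_H(v,w)\ge x$.*

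*There are two procedures on $H$, of at most three rounds each, such that for every avoidable or crossable $g$, one of them gives $w$ a key of size $x/6$ against $\{g\}$.*

The proofs are in Appendices B and C.

*The scheme.* Let $0<\theta<\bar C_k/(k+1)^{k+1}$, and fix a topological order. For each $A$, take a $\theta$-chain. Let $g$ be an edge of $A$ with the earliest tail, and put $A'=A\setminus\{g\}$ and $H=G-A'$. Let $Q\subseteq A'$ be the set of chain edges other than $g$. Let $w$ be the tail of the first edge of $Q$, or $d$ if $Q$ is empty, and put $x=\theta/\prod_{h\in Q}a_h$.

If $w=s$, then $w$ can draw a key of size $x/6$. Otherwise we apply Lemma 4. If $g$ belongs to the chain, it is the first edge, so it is crossable. If it does not, it is avoidable. In both cases $w$ obtains a key of size $x/6$. This is a key against all of $A$, since the edges of $A'$ have not been used.

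The key now crosses the edges of $Q$ in order. Between them, and from the last one to $d$, it follows maximum flows in $H$. These flows avoid $g$, because they start after its tail. After one more round, Bob holds a key of size $\theta/6$ against $A$.

The whole procedure depends only on $A'$, on $Q$, and on the choice in Lemma 4. So $2^k\binom m{k-1}$ procedures of four rounds each cover all sets $A$. Any chain shows that $\lambda_G(s,d)\ge\theta$, and (1) gives
$$C_k\ge\frac{\theta}{6\left(2^{k+2}\binom m{k-1}+1\right)}.$$
Letting $\theta$ tend to $\bar C_k/(k+1)^{k+1}$ completes the proof of Theorem 1. ∎

For fixed $k$, the largest $\theta$ for which every $A$ has a chain can be found with polynomially many max-flow computations. The same holds for all the routes that the scheme uses.

## V. Hardness of Approximation

**Theorem 2.** *Consider networks with $\delta_g=0$ and $\delta_{gE}\in\{0,\frac12,1\}$ on every edge, with $k$ part of the input. Fix $0<\eta<1$. Unless P = NP, no polynomial-time algorithm always returns a number $R$ with*
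$$2^{-m^{1-\eta}}C_k\le R\le C_k.$$
*On the same networks, a factor $m(k+2)2^k$ is attainable in polynomial time.*

*Broad approach.* We reduce from vertex cover. A small cover lets Eve force every useful path through $2b$ taps. Without one, some path meets at most $b$ taps. Reductions of this kind are familiar from shortest-path interdiction [9]. Here we also need a converse for all codes and a single scheme for all locations.

*A path bound.* Put $\omega_g=a_g$ for $g\in A$ and $\omega_g=1$ otherwise. An edge leaving $s$ has $J(g)\le\omega_g$. By Lemma 2, an edge with tail $u\ne s$ has $J(g)\le\omega_g\sum_{e\in I_u}J(e)$. Induction in topological order and (2) give
$$C(A)\le\sum_{s\text{–}d\text{ paths }P}\ \prod_{g\in P\cap A}a_g.\tag{6}$$
This has the form of the path bound of Evans and Schulman [10].

*Network description.* Vertex cover is NP-hard on graphs with a given partition into three independent classes. Indeed, subdividing every edge twice produces such a partition and raises the minimum cover by the original number of edges [11]. Take such a graph with $\nu$ vertices, and ask whether it has a cover of size at most $\tau<\nu$. Put
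$$b=\nu^{\lceil2/\eta\rceil},\qquad \mu=4b+1,\qquad k=\tau\mu+4b.$$
The network has nodes $s_1=s,s_2,s_3$ and $d_1,d_2,d_3=d$, and the following edges.

1. Four *lines* run from $s_1$ to $s_2$, from $s_2$ to $s_3$, from $d_1$ to $d_2$ and from $d_2$ to $d_3$. Each is a path of $b$ edges with $\delta_E=\frac12$.
2. Each vertex $v$ has a *bundle* of $\mu$ parallel open edges from a node $v^-$ to a node $v^+$. If $v$ is in class $i$, there are protected edges $s_i\to v^-$ and $v^+\to d_i$.
3. Each graph edge $uv$, with $u$ in the lower class, gives a protected edge $u^+\to v^-$.

The network is acyclic. A source–destination path through exactly one bundle uses two lines. A path through two bundles uses at most one.

*If there is a cover of size at most $\tau$.* Eve wiretaps the four lines and the bundles of the cover. Every path through two or more bundles then contains a wiretapped open edge, and contributes zero to (6). The other $\nu\mu$ paths contribute at most $4^{-b}$ each. Hence
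$$C_k\le\nu\mu\,4^{-b}.\tag{7}$$

*If there is no such cover.* Since $k<(\tau+1)\mu$, Eve wiretaps at most $\tau$ bundles completely. So some graph edge has an untapped edge in the bundles of both its endpoints. On the resulting path, each packet escapes Eve with probability at least $2^{-b}$.

There are at most $\nu^2\mu^2$ paths through exactly two bundles. On each, send $n$ random packets and hash to size $2^{-b}$. By (1),
$$C_k\ge\frac{2^{-b}}{\nu^2\mu^2+1}.\tag{8}$$

The bounds (7) and (8) differ by a factor $2^{b-O(\log b)}$. Also $m=O(\nu b)=O(b^{1+\eta/2})$, so $m^{1-\eta}=o(b)$. For large $\nu$, an approximation as in the theorem would therefore decide the vertex cover instance.

*The exponential approximation.* If at most $k$ open edges separate $s$ from $d$, then $C_k=0$ by (6). Otherwise Menger's theorem gives $k+1$ paths, no two of which share an open edge. One of them has no wiretapped open edge, so hashing and (1) give $C_k\ge2^{-k}/(k+2)$. A max-flow computation distinguishes the two cases, and always $C_k\le m$. ∎

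## VI. Discussion

*A correction to Algo 4.* As printed in [1], Algo 4 compares the key with the message leakage on one wiretapped edge at a time. Take three parallel lossless open edges and $k=2$. Giving half of each edge to the message and half to the key is feasible and yields rate $3/2$, while the capacity is $1$. The message leakage must be summed over the wiretapped edges. With this repair, the security constraint bounds the sum of the $k$ largest among $m$ linear forms. By LP duality it has a polynomial-size form for every $k$.

*Why Eve's erasures matter.* Suppose that every edge is open or protected, which includes the lossless case. The usual argument for multiroute flows [12] then applies. Cap the capacity of each open edge at $\bar C_k/(k+1)$. A cut with more than $k$ reduced edges still has capacity at least $\bar C_k$. In any other cut Eve could wiretap all the reduced edges, so the remaining edges have capacity at least $\bar C_k$.

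There is therefore a flow of value $\bar C_k$, of which Eve hears at most a fraction $k/(k+1)$. Using this fraction for the key, as in [2] or the repaired Algo 4, achieves rate $\bar C_k/(k+1)$. Theorem 1 shows that for $k\ge2$ no scheme extends this guarantee to general erasure probabilities, even with $k+1$ replaced by an arbitrary function of $k$.

*Why deterministic relays matter.* In the network for $k=2$, relays with private randomness could run a wiretap code of rate $1/N$ on every edge $f_{1,t}$, wherever Eve is. Without that randomness, the capacity is $O(1/N^2)$ by (5).

*What remains open.* For $k\ge3$ we have not determined the exponent of $\Gamma_k(m)$. Our results also leave open whether, for fixed $k\ge2$, a polynomial-size LP can come within a constant factor of $C_k$ itself. By Theorem 1, a proof of such a guarantee would need a converse that couples different locations of Eve.

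## Appendix

### A. Proof of Lemma 2

Put $\Phi_i=H(Y_B^i\mid Y_{B'}^i,E_i)$, so that $\Phi_0=0$ and $\Phi_n\ge0$. Let $\sigma_i=H(Y_{Bi}\mid Y_B^{i-1},E_i)$.

(a) By the chain rule and the hypothesis,
$$H(Y_{B'i}\mid Y_{B'}^{i-1},E_i)+\Phi_i=H(Y_B^i\mid Y_{B'}^{i-1},E_i)\le\Phi_{i-1}+\sigma_i.$$
Summing over $i$ proves the claim.

(b) Take $B=I_u$ and $B'=\{g\}$. Let $T_i$ consist of $Y_g^{i-1}$ and all of $E_i$ except $Z_{gi}$ and the state of $g$ in slot $i$. Put $\xi_i=H(X_{gi}\mid T_i)$.

The pair $(Y_B^{i-1},T_i)$ determines $X_{gi}$, and it is independent of the two erasure events on $g$ in slot $i$. Therefore
$$H(Y_{gi}\mid Y_g^{i-1},E_i)=\kappa_g\xi_i,$$
$$H(Y_B^{i-1}\mid Y_g^i,E_i)=H(Y_B^{i-1}\mid T_i)-(1-\delta_g\delta_{gE})\xi_i.$$
Since $H(Y_B^{i-1}\mid T_i)\le\Phi_{i-1}$, the second identity gives
$$\Phi_i\le\Phi_{i-1}-(1-\delta_g\delta_{gE})\xi_i+\sigma_i.$$
Summing, we get $(1-\delta_g\delta_{gE})\sum_i\xi_i\le nJ(I_u)$. The first identity gives $nJ(g)=\kappa_g\sum_i\xi_i$, which proves (b). ∎

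### B. Proof of Lemma 3

By (2), there is a code with $J(I_d)\ge(k+1)^{k+1}\theta$. We claim that if $u\ne s$ and $J(I_u)\ge(k+1)y>0$, then one of the following holds:

1. $\lambda_{G-A}(s,u)\ge y$.
2. Some $g\in A$, with head $v$, has $J(g)\ge y$ and $\lambda_{G-A}(v,u)\ge y$.

Suppose that neither holds. Start a set $B$ with a minimum $s$–$u$ cut of $G-A$. For each $g\in A$, add $g$ to $B$ if $J(g)<y$. Otherwise add a minimum cut of $G-A$ between the head of $g$ and $u$, which has capacity less than $y$. Then $J(B)<(k+1)y$.

The set $B$ meets every $s$–$u$ path of $G$: consider the last edge of $A$ on the path, if there is one. As the relays are deterministic, $Y_{I_u}^i$ is a function of $(Y_B^i,S^i)$. Lemma 2(a) gives $J(I_u)<(k+1)y$, a contradiction.

Apply the claim at $u=d$. In case 1, stop. In case 2, put $g$ at the front of the chain, noting that $\kappa_g\ge J(g)\ge y$. If its tail is $s$, stop. Otherwise its tail $u'$ has $J(I_{u'})\ge y/a_g$ by Lemma 2(b), and we apply the claim at $u'$.

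By acyclicity no edge is chosen twice, so there are at most $k+1$ applications. Each loses a factor $k+1$, and the result is a $\theta$-chain. ∎

### C. Proof of Lemma 4

Put $\rho=x/3$.

*Avoidable edges.* Suppose there is an avoidable edge, so that $\lambda_H(s,w)\ge\rho$. Cap the capacity of every avoidable edge at $\rho/2$. Each $s$–$w$ cut still has capacity at least $\rho$. This is clear if it contains no reduced edge, or at least two. If it contains exactly one, the other edges have capacity at least $\rho$, because that edge is avoidable.

Alice routes $\rho n$ independent packets along a flow of value $\rho$ with the reduced capacities. An avoidable edge carries at most half of them. Hashing gives $w$ a key of size $\rho/2=x/6$.

*The other crossable edges.* List the edges that are crossable but not avoidable as $g_i=(u_i,v_i)$, for $1\le i\le p$, in topological order of their tails. Then
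$$\lambda_{H-g_i}(s,u_{i'})<\rho\qquad(i<i').\tag{9}$$
Otherwise a flow of value $\rho$ to $u_{i'}$ could continue over $g_{i'}$ and on to $w$. By acyclicity the three parts are edge-disjoint and the last avoids $g_i$, so $g_i$ would be avoidable.

Put $v_0=s$, $z_{p+1}=0$ and $z_i=\max_{i'\ge i}\rho/a_{g_{i'}}\ge\rho$. We claim that
$$\lambda_H(v_{i-1},u_i)\ge z_i\quad(1\le i\le p),\qquad c_{g_{i-1}}\ge z_i\quad(1<i\le p).\tag{10}$$
Let $i'\ge i$ attain the maximum in $z_i$. If $u_{i'}=s$, then (9) forces $i'=i=1$ and the claim is trivial. Otherwise crossability gives an $s$–$u_{i'}$ flow of value $3z_i$, which we decompose into paths. By (9), less than $\rho$ of it misses $g_{i-1}$ when $i>1$, and less than $\rho$ misses $g_i$ when $i<i'$. At least $z_i$ remains, which proves (10).

The flows in (10), the edges $g_i$, and a flow from $v_p$ to $w$ are pairwise edge-disjoint by the topological order. The second procedure uses them in three rounds.

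1. Alice draws $z_1n$ packets. By ARQ, the first $z_in$ of them are delivered to $u_i$, for every $i$. Thus $g_i$ carries only the first $z_{i+1}n$.
2. The ends of each $g_i$ form a key of size $\rho/2$ against $\{g_i\}$. If $z_{i+1}\ge\rho/(2a_{g_i})$, they hash the packets just sent on $g_i$. Otherwise $u_i$ holds more than $\rho n/(2a_{g_i})$ packets that were not sent on $g_i$. These are a key against $\{g_i\}$, and crossing $g_i$ with them gives size $\rho/2$, since $\kappa_{g_i}\ge\rho$.
3. Alice sends $\rho n/2$ fresh packets along the same route to $w$. On each $g_i$ they are one-time padded with the key of that edge.

If Eve is on $g_i$, her view is independent of the fresh packets. They therefore form a key of size $x/6$ at $w$. ∎
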